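# HYBRID RL FOR DYNAMIC TREATMENT REGIMES: THE PRICE OF UNMEASURED CONFOUNDING IS A CHANNEL CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much experimentation is needed when observational data have good coverage but are confounded? We answer this question for $K$-stage dynamic treatment regimes with binary treatments, Bellman-complete value classes and an estimable observed propensity. Under the sequential marginal sensitivity model with parameter $\Gamma$, the minimax number of online episodes is governed by the volume of a Hamming ball. It grows as $\exp(K\kappa(\Gamma)+o(K))$, where $\kappa(\Gamma)\le\frac18\log^2\Gamma$ is the capacity of the binary symmetric channel with crossover probability $1/(1+\Gamma)$. Polynomially many episodes suffice exactly when $K\log^2\Gamma=O(\log K)$. Within this range, offline data alone can fail at every sample size, and online learning alone can need exponentially many episodes. If the confounder has unrestricted strength but only $m$ levels, it turns a coverage coefficient $\gamma$ into $\min\{2^K,m\gamma^2\}$, and this is also tight. One algorithm attains both sample complexities without knowing $\Gamma$, $m$ or $\gamma$. We also determine the corresponding minimax regret.

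## 1 INTRODUCTION

A dynamic treatment regime (DTR) chooses each of a patient's $K$ treatments from the record accumulated so far (Murphy, 2003). Learning one by experiment is expensive, because even binary treatments form $2^K$ sequences. Clinical records can reduce this cost. However, clinicians also act on information that is never recorded, and this information can affect every later state and the outcome.

Such confounding can be limited in two ways. Its *strength* can be bounded by a sensitivity parameter $\Gamma$ (Tan, 2006). Alternatively, the hidden variable can be restricted to $m$ *levels*, such as grades of frailty, with no bound on its influence.

Hybrid methods for DTRs convert the records into causal bounds and use these to truncate optimistic estimates (Zhang & Bareinboim, 2019; 2020). Anonymous (2026) asked how the degree of confounding affects online learning. For linear value functions, they proved a regret bound that is the smaller of an online term and an offline term, and that is monotone in $\Gamma$. This leaves open what a given degree of confounding actually costs. It also leaves open whether the two sources together can achieve what neither achieves alone.

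We settle both questions for general value classes. We use the records to learn how to experiment, and estimate values from the experiment. Our contributions are the following.

(i) **Unrestricted strength.** An $m$-level confounder replaces the coverage coefficient $\gamma$ by $\Xi_m=\min\{2^K,m\gamma^2\}$. The minimax number of online episodes for accuracy $\varepsilon$ is about $\Xi_m/\varepsilon^2$ (Theorem 1).

(ii) **Bounded strength.** For a persistent confounder of any size, the corresponding quantity $\Xi_\Gamma$ is the inverse volume fraction of an explicit Hamming ball (Theorem 2). This gives the exact exponent $\kappa(\Gamma)$ and the threshold $\log\Gamma\asymp\sqrt{\log K/K}$ (Corollary 1). At $\Gamma=2$, the cost grows like $1.058^K$, whereas multiplying worst-case propensity ratios suggests $\Gamma^K=2^K$.

(iii) **Weak confounding.** Very weak confounding makes experiments unnecessary (Theorem 3). Between that range and the threshold, hybrid learning is exponentially better than the better single source (Proposition 3).

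**Table 1:** Guarantees, with polynomial factors in $K$, class complexity and logarithms omitted. $W^\Gamma$ is the total width of the causal bounds. "Tight" also allows a polynomial-in-$K$ rescaling of $\gamma$, and refers to errors below a constant times $(\Gamma-1)/(\Gamma+1)$.

| Result | Value class | Side information | Guarantee |
|---|---|---|---|
| Hao et al. (2021) | Sparse linear | A given exploratory policy | Regret $T^{2/3}$ |
| Song et al. (2024) | General | States generated by an executable policy | Polynomially many episodes |
| Anonymous (2026) | Linear, dimension $d$ | $\Gamma$-confounded records | Regret $\sqrt T+\min\{d^{3/2}\sqrt T,TW^\Gamma\}$ |
| Theorem 1 | General | Records with an $m$-level confounder | Regret $\min\{\sqrt{2^KT},\Xi_m^{1/3}T^{2/3}\}$, tight |
| Theorem 2 | General | $\Gamma$-confounded records | Regret $\min\{\sqrt{2^KT},\Xi_\Gamma^{1/3}T^{2/3}\}$, tight |

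### 1.1 Related Works

The closest work is Anonymous (2026), whose causal model, sensitivity model and notion of coverage we adopt. We go beyond it in three respects. (1) We prove lower bounds against all learners. (2) They exploit feature coverage only at $\Gamma=1$, whereas we exploit it at every $\Gamma$. (3) We need neither low-dimensional features nor, for sample complexity, a prespecified $\Gamma$. In return, we assume binary treatments and a model for the observed propensity. When the feature dimension is small, their $\sqrt T$ regret bound remains preferable.

Sequential sensitivity analysis has mainly studied offline evaluation and optimization (Namkoong et al., 2020; Bruns-Smith, 2021; Kausik et al., 2024; Tan, 2025). Hybrid learning with biased data has been analyzed for bandits and tabular MDPs (Cheung & Lyu, 2024; Zhou et al., 2026; Wu et al., 2026), where online learning is already polynomial.

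Song et al. (2023) treat general value classes with unconfounded data. Song et al. (2024) first imitate the offline distribution and then optimize, as we do. Their main guarantee assumes that an available policy generates that distribution, which confounding violates. Exploring with a well-conditioned policy and then running fitted Q-iteration follows Hao et al. (2021). Our task is to construct such a policy from confounded records, and to determine how good it can be.

The scaling $K\log^2\Gamma$ is analogous to composition in differential privacy (Dwork et al., 2010; Kairouz et al., 2015), and we use the moment method familiar from that literature (Mironov, 2017). Our design uses the information radius of Sibson (1969). The lower bounds use three known devices: combination locks (Krishnamurthy et al., 2016), informative but costly actions (Hao et al., 2020), and observations that never repeat (see Krishnamurthy et al., 2025).

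**Preliminaries.** Logarithms are natural unless a base is shown. The symbols $c,C$ denote positive absolute constants. We identify $v\in[0,1]$ with the law $v(1)=v$, $v(0)=1-v$, and write $\mathrm{kl}$ for relative entropy between such laws. Let $\mathrm{Vol}(r)=\sum_{j\le r}\binom Kj$.

## 2 PROBLEM FORMULATION

### 2.1 Dynamic Treatment Regimes

There are $K\ge2$ stages, treatments $A_k\in\{0,1\}$ and an outcome $Y\in[0,1]$. The states $S_k$ and the unmeasured variable $U$ take values in finite sets of arbitrary size. Write $h_k=(\bar s_k,\bar a_{k-1})$ for the history before treatment $k$, and $x_k=(h_k,a_k)$. Each patient is generated independently by

$$u\sim P(\cdot),\qquad s_1\sim P(\cdot\mid u),\qquad s_{k+1}\sim P(\cdot\mid x_k,u),\qquad Y\sim P(\cdot\mid x_K,u).$$

Offline, a clinician draws $a_k\sim\pi_b(\cdot\mid h_k,u)$, which gives the law $P_b$. The learner receives $N$ such trajectories with $u$ removed. The *observed propensity* is $e_k(h_k)=P_b(A_k=1\mid h_k)$.

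Online, the learner treats $T$ further patients using regimes $\pi(\cdot\mid h_k)$, or mixtures of regimes, which cannot depend on $u$. Write $P_\pi$ for the resulting law, $V^\pi=\mathbb E_\pi Y$ and $V^*=\max_\pi V^\pi$. We study the error $V^*-V^{\hat\pi}$ of an output regime and the regret $R(T)=\mathbb E\sum_{t\le T}(V^*-V^{\pi_t})$.

### 2.2 Value Function Approximation

Functions and supremum norms are restricted to histories that some regime can reach. The conditional law of the next observation given $x_k$ is the same for all regimes that reach $x_k$. We may therefore define

$$\mathcal T_kf(x_k)=\mathbb E_\pi\big[\max_af(H_{k+1},a)\mid x_k\big]\quad(k<K),\qquad \mathcal T_Kf(x_K)=\mathbb E_\pi[Y\mid x_K].$$

**Assumption 1.** The learner knows classes $\mathcal F_k$ and $\mathcal P_k$ of $[0,1]$-valued functions, each of size at most $\exp(D)$. With $\mathcal F_{K+1}=\{0\}$ and some $\gamma\ge1$, the following hold for all $k\le K$.

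(i) *Completeness:* $\mathcal T_k\mathcal F_{k+1}\subseteq\mathcal F_k$.

(ii) *Coverage:* $\|f-f'\|_\infty^2\le\gamma\,\mathbb E_b(f-f')^2$ for all $f,f'\in\mathcal F_k$.

(iii) *Propensity model:* some member of $\mathcal P_k$ equals $e_k$, $P_b$-almost surely.

In the linear model of Anonymous (2026), take $\mathcal F_k$ to be the $[0,1]$-valued members of their linear class. Their optimistic closure gives (i), and their coefficient $\gamma_{\rm off}$ gives (ii). For $s$-sparse linear functions with feature coordinates in $[-1,1]$, (ii) holds with $\gamma=2s/\lambda$, where $\lambda$ is the smallest $2s$-sparse eigenvalue of the offline feature second moment. The ambient dimension may then be exponential.

Infinite value classes are handled by regressing over a supremum-norm net, since Lemma 3 allows approximation error. Throughout, $L=D+\log(2K/\delta)$ for a failure probability $\delta\in(0,1]$.

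## 3 CAUSAL OFFLINE-ONLINE LEARNING UNDER UNRESTRICTED CONFOUNDING

In this section, the clinician may depend on $U$ arbitrarily, and even deterministically.

**Assumption 2.** $U$ takes at most $m$ values.

The associated price is $\Xi_m(\gamma)=\min\{2^K,m\gamma^2\}$.

### 3.1 Offline Exploration Design

Let $\hat e_k\in\mathcal P_k$ be the least-squares fit of $A_k$ on $H_k$ in the offline data. Define

$$\zeta=\frac1{2K},\qquad \mathrm{sm}(v)=\frac{v+\zeta}{1+2\zeta}.$$

The *clone* is the regime that treats with probability $\mathrm{sm}(\hat e_k(h_k))$. An *exploration list* is a list of at most $K^2$ regimes, computed from the offline data, that includes the clone and uniform randomization. The design $q$ draws one regime uniformly from the list for each patient. We will work on the event

$$\sum_{k\le K}\mathbb E_b(\hat e_k-e_k)^2\le\frac1{32\gamma K^4}.\tag{1}$$

**Proposition 1.** *Suppose Assumption 2 and (1) hold, and let $\Xi^+=48K^2\,\Xi_m(\gamma)$. Every function $\varphi\ge0$ of $x_K$ satisfies*

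$$\mathbb E_b\varphi\ge\|\varphi\|_\infty/\gamma\quad\Longrightarrow\quad\sup_\pi\mathbb E_\pi\varphi\le\Xi^+\,\mathbb E_q\varphi.\tag{2}$$

The proof is in Appendix A.1. The proposition transfers coverage from the clinician to an executable design, and it involves no value class.

### 3.2 Learning Algorithm and Theoretical Analysis

> **Algorithm 1: Q-learning with a design learned offline**
>
> 1. Fit $\hat e_1,\dots,\hat e_K$ offline and form the design $q$.
> 2. Collect $T$ episodes with $q$.
> 3. For $k=K,\dots,1$, fit $\hat f_k\in\mathcal F_k$ by least squares on these episodes. The response is $Y$ if $k=K$, and $\max_a\hat f_{k+1}(H_{k+1},a)$ otherwise.
> 4. Return the regime $\hat\pi$ that is greedy for $\hat f$.

**Theorem 1.** *Consider the models satisfying Assumptions 1 and 2. Put $\Xi^+=48K^2\,\Xi_m(\gamma)$, $\Xi^-=\Xi_m(\gamma/(16K))$ and $\rho=1$.*

*(a) If $N\ge C\gamma K^5L$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

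$$V^*-V^{\hat\pi}\le CK\sqrt{\Xi^+L/T}.$$

*(b) Under the same condition with $\delta=1/T$, a learner that knows $\Xi^+$ achieves*

$$R(T)\le C\min\Big\{\sqrt{2^KKDT},\ (K^2\Xi^+L)^{1/3}T^{2/3}\Big\}.$$

*(c) Let $K\ge5$, $m\ge4$, $\gamma\ge16K$ and $D\ge K$. For every $N$ and $T\ge1$, there are classes for which every learner, on some model, has*

$$V^*-V^{\hat\pi}>\min\Big\{\rho/16,\ c\sqrt{\Xi^-/T}\Big\}$$

*with probability at least $2/3$. There are also classes for which every learner, on some model, has*

$$R(T)\ge c\min\Big\{\rho T,\ \sqrt{2^KT},\ (\Xi^-)^{1/3}T^{2/3}\Big\}.$$

See Appendices A.2 and A.3 for the proof.

**Remark 1.** A binary confounder can make causal bounds uninformative, yet learning remains polynomial however strongly it acts. The quadratic dependence on $\gamma$ is unavoidable for $m\ge4$. The offline sample size in (a) does not grow with the target accuracy.

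## 4 CAUSAL OFFLINE-ONLINE LEARNING UNDER BOUNDED CONFOUNDING

We now allow $U$ to have any number of levels, and bound its influence on each decision.

### 4.1 Sensitivity Model

The probabilities whose odds are within a factor $\Gamma\ge1$ of the odds of $v$ form the interval

$$I_\Gamma(v)=\Big\{\frac{tv}{tv+1-v}:\ \Gamma^{-1}\le t\le\Gamma\Big\}.$$

**Assumption 3** (Sequential marginal sensitivity model). For all $k$, and whenever $P_b(h_k,u)>0$, we have $\pi_b(1\mid h_k,u)\in I_\Gamma(e_k(h_k))$.

Set

$$p_\Gamma=\frac1{1+\Gamma},\qquad\kappa(\Gamma)=\mathrm{kl}(p_\Gamma,1/2)=\log\frac2{1+\Gamma}+\frac{\Gamma\log\Gamma}{1+\Gamma}.$$

Thus $\kappa(\Gamma)$ is the capacity of the binary symmetric channel with crossover probability $p_\Gamma$.

**Definition 1** (Price of bounded confounding). For $\gamma\ge1$, let $r(\gamma)$ be the least integer $r$ with $\Pr(\mathrm{Bin}(K,p_\Gamma)\le r)\ge1/\gamma$. Define

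$$\Xi_\Gamma(\gamma)=\frac{2^K}{\mathrm{Vol}(r(\gamma))}.$$

To interpret this, suppose that each patient has a hidden ideal treatment sequence, drawn uniformly. Assumption 3 allows the clinician to match each entry with probability $1-p_\Gamma$. The clinician then comes within Hamming distance $r(\gamma)$ with probability at least $1/\gamma$. An experimenter does so with probability $1/\Xi_\Gamma(\gamma)$. We will show that no confounding mechanism is substantially worse, even one with persistent hidden variables and informative states.

### 4.2 Learning Algorithm and Theoretical Analysis

At $e_k=1/2$, the likelihood ratio between the clinician and the observed propensity is at most $2\Gamma/(1+\Gamma)$. At unbalanced propensities it can approach $\Gamma$. The next lemma shows that, after a suitable shift of the propensity, the balanced case is the worst one for every moment of order above one.

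**Lemma 1** (Tempering). *Let $G>1$, $\alpha>1$ and $p=1/(1+G)$. For every $v\in[0,1]$ there is $w=w_{G,\alpha}(v)\in I_G(v)$ such that*

$$\max_{z\in I_G(v)}\sum_{a\in\{0,1\}}z(a)^\alpha w(a)^{1-\alpha}\le M:=\frac{(2p)^\alpha+(2-2p)^\alpha}2.$$

*Terms with $z(a)=w(a)=0$ are read as zero. One may take any $w\in I_G(v)$ at which the two endpoints of $I_G(v)$ give equal sums.*

For each $p\in\{i/(2K):1\le i<K\}$ and each integer $j$ with $1\le j<Kp$, put

$$G=\frac{1-p}p,\qquad\alpha=\frac{\log((K-j)/j)}{\log G}>1.\tag{3}$$

The *tempered clone* with index $(p,j)$ treats with probability $\mathrm{sm}(w_{G,\alpha}(\hat e_k(h_k)))$. From now on, the exploration list consists of uniform randomization, the clone and all tempered clones. It has at most $K^2$ members, and it does not depend on $\Gamma$, $m$ or $\gamma$.

**Proposition 2.** *Under Assumption 3 and (1), implication (2) holds with $\Xi^+=2K^3\,\Xi_\Gamma(27K\gamma)$.*

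**Theorem 2.** *Let $\Gamma>1$ and consider the models satisfying Assumptions 1 and 3. Parts (a), (b) and (c) of Theorem 1 hold, without any condition on $m$, for*

$$\Xi^+=2K^3\,\Xi_\Gamma(27K\gamma),\qquad\Xi^-=\Xi_\Gamma\Big(\frac\gamma{16K}\Big),\qquad\rho=\frac{\Gamma-1}{\Gamma+1}.$$

*Part (c) holds even if the learner knows $\Gamma$ and the entire observational distribution, and all observed propensities equal $1/2$.*

Let $T^*(\varepsilon)$ be the minimax number of online episodes needed to return an $\varepsilon$-optimal regime with probability at least $1/2$. The worst case is over classes and models satisfying Assumptions 1 and 3, with $N$ as in Theorem 1(a).

**Corollary 1** (Exponent and threshold). *Let $K\to\infty$ with $\gamma\ge16K(K+1)$, $D\ge K$ and $0<\varepsilon\le\rho/16$.*

*(a) If $\Gamma>1$ is fixed and $\gamma$, $D$ and $1/\varepsilon$ are $\exp(o(K))$, then*

$$T^*(\varepsilon)=\exp\big(K\kappa(\Gamma)+o(K)\big).$$

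*(b) Let $\Gamma$ depend on $K$, and let $\gamma$, $D$ and $1/\varepsilon$ be polynomially bounded. Then $T^*(\varepsilon)$ is polynomially bounded if and only if $K\log^2\Gamma=O(\log K)$.*

The proofs are in Appendix B.

**Remark 2.** Corollary 1 also holds under a weaker form of coverage. Suppose only that $\sup_\pi|\mathbb E_\pi g|^2\le\gamma_0\,\mathbb E_bg^2$ for $g\in\mathcal F_k-\mathcal F_k$, and take $\gamma=4K^2\gamma_0/\varepsilon^2$. If $\mathbb E_bg^2<1/\gamma$, then $|\mathbb E_\pi g|\le\varepsilon/(2K)$ for every $\pi$. Otherwise (2) applies to $g^2$. By (5) below, the upper bound in Theorem 2(a) holds with an additional $\varepsilon$.

## 5 CAUSAL OFFLINE-ONLINE LEARNING UNDER WEAK CONFOUNDING

The lower bounds concern errors below a constant times $\rho$. Some such restriction is necessary, because sufficiently weak confounding can be ignored.

**Theorem 3.** *Under Assumptions 1 and 3, run Steps 3 and 4 of Algorithm 1 on the offline data. With probability at least $1-\delta$,*

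$$V^*-V^{\hat\pi}\le CK\sqrt{\gamma\,(\log^2\Gamma+L/N)}.$$

For smaller errors, both sources are needed.

**Proposition 3.** *Let $K\ge5$, $\Gamma>1$, $\gamma\ge16K$ and $D\ge K$. Consider learners that attain error at most $\rho/16$ with probability at least $1/2$ under Assumptions 1 and 3. No such learner has $T=0$, whatever $N$ is. Every such learner with $N=0$ has $T>2^{(K-1)/2}/20$.*

Both proofs are in Appendix C.

**Remark 3.** Take $\log\Gamma=K^{-1/2}$, $\varepsilon=\rho/16$, and polynomial $\gamma$ and $D$. Offline learning is impossible, and online learning needs exponentially many episodes. Algorithm 1 needs only polynomially many trajectories of each kind. For general value classes, a guarantee that takes the better of the two sources is therefore exponentially loose.

## A PROOF FOR SECTION 3

### A.1 Proof for the Exploration Design

*Proof of Proposition 1.* The case $\varphi=0$ is trivial, so normalize $\|\varphi\|_\infty=1$.

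*Step 1. Two bounds valid under any confounding.* Since $P_\pi\le2^KP_{\rm unif}$ pointwise, we have $\sup_\pi\mathbb E_\pi\varphi\le2^K\mathbb E_{\rm unif}\varphi$.

Call $h_k$ *good* if $P_b(h_k)>0$ and $|\hat e_k(h_k)-e_k(h_k)|\le1/(4K^2)$. Let $\mathcal G$ be the event that all $K$ histories are good. By (1) and Markov's inequality, $P_b(\mathcal G^c)\le1/(2\gamma)$. Hence

$$\mathbb E_b[\varphi\mathbf 1_{\mathcal G}]\ge\frac1{2\gamma}.\tag{4}$$

*Step 2. The likelihood ratio has mean at most $m$.* On the support of $P_b$, define

$$\Lambda=\prod_k\frac{\pi_b(a_k\mid h_k,u)}{P_b(a_k\mid h_k)}.$$

Using $P_b(u,x_K)\le P_b(x_K)$ and the chain rule, with $x_0$ empty,

$$P_b(u,x_K)\,\Lambda\le\prod_kP_b(s_k\mid x_{k-1})\,\pi_b(a_k\mid h_k,u).$$

For fixed $u$, the right side is a product of probability kernels. Its sum over the support is therefore at most one. Summing over $u$ gives $\mathbb E_b\Lambda\le m$, so $P_b(\Lambda>4m\gamma)\le1/(4\gamma)$.

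*Step 3. Change of measure.* At a good history, the clone gives each treatment $a$ probability at least $P_b(a\mid h_k)/(1+1/K)$. The state kernels given $u$ are the same offline and online. Thus $P_b(u,x_K)\le3\Lambda P_{\rm clone}(u,x_K)$ on $\mathcal G$, and

$$\frac1{4\gamma}\le\mathbb E_b\big[\varphi\mathbf 1_{\mathcal G}\mathbf 1\{\Lambda\le4m\gamma\}\big]\le12m\gamma\,\mathbb E_{\rm clone}\varphi.$$

It follows that $\sup_\pi\mathbb E_\pi\varphi\le1\le48m\gamma^2\,\mathbb E_{\rm clone}\varphi$. Every member of the list has weight at least $K^{-2}$ in $q$. Together with Step 1, this proves (2). ∎

### A.2 Proof for the Upper Bounds

*Proof of Theorem 1(a) and (b).* The confounding model enters only through (2).

*Step 1. Regression.* Lemma 3 and the condition on $N$ give (1) with probability at least $1-\delta/2$. Condition on such an offline sample.

Put $\hat f_{K+1}=0$ and $g_k=\hat f_k-\mathcal T_k\hat f_{k+1}$. Apply Lemma 3 at every stage and for every possible value of $\hat f_{k+1}$. Completeness and a union bound give, with probability at least $1-\delta/2$,

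$$\mathbb E_qg_k^2\le CL/T\quad\text{for all }k.$$

Since $g_k\in\mathcal F_k-\mathcal F_k$, coverage allows us to apply (2) to $g_k^2$. Hence $\sup_\pi\mathbb E_\pi g_k^2\le C\Xi^+L/T$.

*Step 2. Error of the greedy regime.* For every regime $\pi$, telescoping as in Xie & Jiang (2020) gives

$$\sum_k\mathbb E_\pi g_k=\mathbb E\max_a\hat f_1(S_1,a)-V^\pi-\sum_k\mathbb E_\pi\Big[\max_a\hat f_k(H_k,a)-\hat f_k(X_k)\Big].$$

The last sum is nonnegative, and it vanishes for $\hat\pi$. For an optimal regime $\pi^*$, we obtain

$$V^*-V^{\hat\pi}\le\sum_k\big(\mathbb E_{\hat\pi}g_k-\mathbb E_{\pi^*}g_k\big).\tag{5}$$

Step 1 and the Cauchy–Schwarz inequality prove (a).

*Step 3. The $T^{2/3}$ bound.* Run Algorithm 1 for $\lceil(K^2\Xi^+L)^{1/3}T^{2/3}\rceil$ episodes and then follow $\hat\pi$. Part (a) with $\delta=1/T$ gives the second bound in (b). If this exploration length exceeds $T$, the bound is trivial.

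*Step 4. The $\sqrt T$ bound.* Let $\Pi$ contain the deterministic greedy regimes of $\mathcal F_1\times\dots\times\mathcal F_K$, with fixed tie-breaking. Then $\log|\Pi|\le KD$, and completeness implies that $\Pi$ contains an optimal regime.

Run exponential weights on $\Pi$ (Auer et al., 2002). Let $W(x_K)$ be the current weight of the regimes consistent with $x_K$, and estimate the loss of $\pi$ by

$$\hat\ell(\pi)=\frac{(1-Y)\,\mathbf 1\{\pi\text{ is consistent with }X_K\}}{W(X_K)}.$$

Let $\nu(x_K)$ be the probability of $\bar s_K$ under the fixed treatments $\bar a_K$. Then $x_K$ occurs with probability $\nu(x_K)W(x_K)$, and $\sum_{x_K}\nu(x_K)=2^K$. So $\hat\ell(\pi)$ is unbiased for $1-V^\pi$, and its second moment averaged over the weights is at most $\mathbb E[1/W]\le2^K$.

For nonnegative losses and learning rate $\lambda$, the standard exponential-weights inequality now gives $R(T)\le KD/\lambda+\lambda2^KT/2$. Optimize $\lambda$, and use whichever procedure from Steps 3 and 4 has the smaller bound. ∎

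### A.3 Proof for the Lower Bounds

We describe one family of models with an unspecified component, called the *gate*. All our lower bounds use this family.

**Construction.** Let $n=K-1\ge4$, $\rho\in(0,1]$ and $0<\Delta\le\rho/8$. The unknown parameter is $\theta\in\{0,1\}^n$. The first treatment $A_1$ selects a route, and $B_i=A_{i+1}$, $i\le n$, are the remaining treatments. States are constant except as described below.

- *Route 0.* Set $\mathrm{base}=1/2$ and $\mathrm{mark}_\theta=\mathbf 1\{B=\theta\}$.
- *Route 1.* The state $S_2$ reveals an independent uniform index $J\in\{0,\dots,n-1\}$, and possibly an independent context. The state $S_{J+2}$, which precedes $B_{J+1}$, reveals a gate bit $O$ and an independent uniform vector $\xi\in\{0,1\}^{n+1}$. Let $\chi_\theta=\xi_0+\sum_{i=1}^n\xi_i\theta_i\bmod2$. Set

$$\mathrm{base}=\frac14-\frac{\Delta O}2,\qquad\mathrm{mark}_\theta=O\,\chi_\theta\,\mathbf 1\{B_{J+1:n}=\theta_{J+1:n}\}.$$

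The bits $\chi_\theta$ are uniform and pairwise independent.

The confounder is $U=(U',Z)$, where $Z$ is an independent uniform sign. A gate specifies the law of $U'$, how the clinician chooses $B_{1:J}$ on route 1, and how $O$ depends on $U'$ and the history. It involves neither $\theta$ nor $Z$.

At the last stage of either route, the clinician makes $\sigma=2B_n-1$ equal to $Z$ with probability $(1+\rho)/2$. All remaining treatments are fair coin flips. Given $(X_K,U)$, the outcome is Bernoulli with mean

$$\mathrm{base}+\Delta\cdot\mathrm{mark}_\theta\cdot(1-Z\sigma/\rho)\in[0,1].\tag{6}$$

We use two conditions on the gate, each required for all values of $J$:

$$P_b(O=1\mid A_1=1,J)\ge\eta,\tag{7}$$

$$2^{-(n-J)}P_\pi(O=1\mid A_1=1,J)\le\beta\quad\text{for every regime }\pi.\tag{8}$$

**Lemma 2.** *(a) Under (7), Assumption 1(i) and (ii) hold with $\gamma=16K/\eta$, for classes of size at most $2^n$ that do not depend on the gate. Moreover $V^*=1/2+\Delta$, and the optimal value of route 1 is $1/4$.*

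*(b) Under (8), consider a learner that uses at most $T$ episodes, of which at most $T_1$ take route 1. Suppose that*

$$\Delta^2(2^{-n}T+\beta T_1)\le1/200.\tag{9}$$

*Let $(E_\theta)$ be events determined by the learner's data and output, at most two of which can hold together. Then $2^{-n}\sum_\theta\Pr_\theta(E_\theta)\le1/4$, even if the learner knows the observational distribution.*

*Proof. Step 1. Completeness.* Online, $Z$ is independent of $X_K$. So the mean outcome given $X_K$ is $\mathrm{base}+\Delta\,\mathrm{mark}_\theta$.

Define $Q_1^\theta$ to be $1/2+\Delta$ on route 0 and $1/4$ on route 1. For $1\le i\le n$, define

$$Q^\theta_{i+1}=\begin{cases}\frac12+\Delta\mathbf 1\{B_{1:i}=\theta_{1:i}\}&\text{on route 0},\\[2pt]\frac14&\text{on route 1 with }i\le J,\\[2pt]\frac14-\frac{\Delta O}2+\Delta O\chi_\theta\mathbf 1\{B_{J+1:i}=\theta_{J+1:i}\}&\text{on route 1 with }i>J.\end{cases}$$

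In every model of the family, $\mathcal T_kQ_{k+1}^{\theta'}=Q_k^{\theta'}$ for all $\theta'$ and $k<K$. At the step where the gate is revealed, this holds because $\chi_{\theta'}$ is a fair bit independent of $O$ and the past. At other steps, it follows by maximizing over the next treatment. The terminal mean is $Q^\theta_K$. Thus the classes $\mathcal F_k=\{Q_k^{\theta'}\}_{\theta'}$ are complete, and $Q^\theta$ is the optimal Q-function.

*Step 2. Coverage.* The class $\mathcal F_1$ is a singleton. For $i\ge1$ and $\theta'\ne\theta''$, we have $|Q^{\theta'}_{i+1}-Q^{\theta''}_{i+1}|\le\Delta$. Equality holds on

$$\{A_1=1,\ J=i-1,\ O=1,\ \chi_{\theta'}=1,\ \chi_{\theta''}=0,\ B_i=\theta'_i\}.$$

This event has offline probability at least $\frac12\cdot\frac1n\cdot\eta\cdot\frac14\cdot\frac12\ge\eta/(16K)$. This proves (a).

*Step 3. The records carry no information on $\theta$.* Offline, $\mathbb E_b[Z\sigma\mid X_K]=\rho$. By (6), $Y$ given $X_K$ is Bernoulli with mean $\mathrm{base}$. The observational distribution therefore equals that of the null model in which all marks are zero.

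*Step 4. Online information.* Let $\Pr_0$ be the law of the learner's data and output in the null model. A marked outcome contributes $\mathrm{kl}(\mathrm{base},\mathrm{base}+\Delta)\le6\Delta^2$ to $\mathrm{KL}(\Pr_0\|\Pr_\theta)$. No other observation contributes.

For a fixed episode, the average of $\mathrm{mark}_\theta$ over $\theta$ is $2^{-n}$ on route 0 and at most $2^{-(n-J)}O$ on route 1. By the chain rule, (8) and (9),

$$2^{-n}\sum_\theta\mathrm{KL}(\mathrm{Pr}_0\|\mathrm{Pr}_\theta)\le6\Delta^2(2^{-n}T+\beta T_1)\le0.03.$$

Pinsker's and Jensen's inequalities bound the average total variation by $1/8$. Also $2^{-n}\sum_\theta\Pr_0(E_\theta)\le2^{1-n}\le1/8$. Adding these proves (b). ∎

*Proof of Theorem 1(c).* Let $\eta=16K/\gamma$ and $\rho=1$.

*Step 1. A gate with few levels.* Put $t_1=\lfloor\log_2(1/\eta)\rfloor$, $t_2=\lfloor\log_2(m/4)\rfloor$ and $\ell=t_1+t_2$. The context is uniform on a set of size $10(N+T)^2$. A fixed table $z$ assigns a string in $\{0,1\}^n$ to each context.

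To define the law of $U'$, take a uniform string $\omega\in\{0,1\}^{\ell+n}$. Let $U'=\omega_{1:\ell}$ if the first $t_1$ bits of $\omega$ vanish, and $U'=\bot$ otherwise. Then $U$ has at most $2(2^{t_2}+1)\le m$ values.

The clinician privately draws $\omega$ from its conditional law given $U'$ and plays $B_{1:J}=\omega_{1:J}\oplus z(\text{context})_{1:J}$. Sequential conditioning expresses this as a policy $\pi_b(\cdot\mid h,u)$. The gate opens if $U'\ne\bot$ and $B\oplus z(\text{context})$ agrees with $U'$ in the first $\min\{J,\ell\}$ positions.

Offline, the gate opens with probability $2^{-t_1}\ge\eta$. Since $\omega$ is marginally uniform, every observed propensity is $1/2$. By Lemma 2(a), Assumptions 1 and 2 hold for every $(\theta,z)$, with the same classes.

*Step 2. Hiding the table.* Draw $z$ uniformly. Compare this experiment with an ideal one in which each patient receives a fresh hidden uniform string in place of $z(\text{context})$. The two can be coupled to agree unless a context repeats, which has probability at most $1/20$.

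In the ideal experiment, the left side of (8) equals

$$2^{-(n-J)}\,2^{-t_1-\min\{J,\ell\}}\le\max\{2^{-n},2^{-2t_1-t_2}\}\le\max\{2^{-n},32\eta^2/m\}.$$

Thus (8) holds there with $\beta=32/\Xi^-$. Whenever (9) holds, Lemma 2(b) and the coupling give a pair $(\theta,z)$ under which $E_\theta$ has probability at most $1/4+1/20<1/3$.

*Step 3. Error.* Take $T_1=T$ and $\Delta=\min\{\rho/8,\sqrt{\Xi^-/(6800T)}\}$. Since $2^{-n}\le2/\Xi^-$, condition (9) holds.

Let $E_\theta$ be the event that $\hat\pi$ gives probability at least $1/2$ to the sequence $(0,\theta)$. At most two of these events hold together. Outside $E_\theta$, the error exceeds $\Delta/2$. This proves the first claim.

*Step 4. Regret.* Take

$$\Delta=\min\Big\{\frac\rho8,\ \Big(\frac{2^n}{400T}\Big)^{1/2},\ (400\beta T)^{-1/3}\Big\},\qquad T_1=\lfloor\Delta T\rfloor,$$

so that (9) holds. Stop the learner if it attempts route 1 more than $T_1$ times. Let $E_\theta$ be the event that it is not stopped and plays $(0,\theta)$ in at least $T/2$ episodes. Again, at most two of these events hold together.

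Charge the original learner $1/4$ for each episode on route 1, and $\Delta$ for each episode on route 0 with $B\ne\theta$. By Lemma 2(a), $R(T)$ is at least the expected total charge. Outside $E_\theta$, this charge is at least $\Delta T/4$. Some model therefore has $R(T)\ge\Delta T/6$. ∎

## B PROOF FOR SECTION 4

### B.1 Proof for the Exploration Design

*Proof of Lemma 1.* By convexity, $M\ge1$. If $v\in\{0,1\}$, take $w=v$. Now assume $0<v<1$, and let $\psi(x)=\log(1+\exp x)$.

*Step 1. An integral representation.* Suppose $w$ has log-odds $x$ and $z$ has log-odds $x+t$, with $t\ge0$. Direct calculation gives

$$\log\sum_az(a)^\alpha w(a)^{1-\alpha}=\Phi(x,t):=\psi(x+\alpha t)-\alpha\psi(x+t)+(\alpha-1)\psi(x).$$

Substituting $\psi(x)=\int(x-y)_+\psi''(y)\,dy$ yields

$$\Phi(x,t)=\int\Big(\min\{(\alpha-1)(y-x),\ x+\alpha t-y\}\Big)_+\psi''(y)\,dy.$$

*Step 2. Log-concavity.* The first factor in the integrand is the positive part of a concave function of $(x,t,y)$, so it is log-concave. The logistic density $\psi''$ is also log-concave. By Prékopa's theorem (Lemma 4), $\Phi$ is log-concave. In particular,

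$$\Phi(x,t)\,\Phi(-x,t')\le\Phi\Big(0,\frac{t+t'}2\Big)^2\qquad(t,t'\ge0).\tag{10}$$

*Step 3. Equalizing the endpoints.* Let $w\in I_G(v)$ have log-odds $x$. The endpoints of $I_G(v)$ have log-odds $x+t$ and $x-t'$, where $t+t'=2\log G$. The upper endpoint gives $\Phi(x,t)$. Exchanging the treatment labels shows that the lower endpoint gives $\Phi(-x,t')$.

Both quantities are nonnegative and continuous, and each vanishes when $w$ is the corresponding endpoint. Hence they are equal for some $w$. By (10), their common value is at most $\Phi(0,\log G)=\log M$. The sum in the lemma is convex in $z$, so the bound extends to the whole interval. ∎

*Proof of Proposition 2.* Normalize $\|\varphi\|_\infty=1$. Step 1 of Appendix A.1 still applies. Let $\gamma'=27K\gamma\ge18(K+1)\gamma$ and $r=r(\gamma')$. Since each list member has weight at least $K^{-2}$, it suffices to find a member $\mu$ with

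$$\sup_\pi\mathbb E_\pi\varphi\le(K+1)\,\Xi_\Gamma(\gamma')\,\mathbb E_\mu\varphi.\tag{11}$$

If $r\le1$, then $\mathrm{Vol}(r)\le K+1$, and uniform randomization works. Assume $r\ge2$ and put $j=r-1$.

*Step 1. Selecting a tempered clone.* By the definition of $r$, we have $\Pr(\mathrm{Bin}(K,p_\Gamma)\le j)<1/\gamma'$. This forces $p_\Gamma\ge1/(2K)$, because otherwise the value zero alone has probability above $1/2$.

Choose a grid point $p$ with $p_\Gamma-1/(2K)\le p\le p_\Gamma$. Then $(1-p)/(1-p_\Gamma)\le1+1/K$. Comparing binomial probabilities term by term gives

$$\Pr(\mathrm{Bin}(K,p)\le j)<\frac3{\gamma'}\le\frac1{6(K+1)\gamma}.\tag{12}$$

The mode $\lfloor(K+1)p\rfloor$ has probability at least $1/(K+1)$, so it exceeds $j$. Thus $j\le(K+1)p-1<Kp$, and $(p,j)$ indexes a tempered clone $\mu$. Its parameter in (3) satisfies $\Gamma\le G\le2K$.

*Step 2. One stage.* Fix a good history $h_k$ and a value $u$ with $P_b(h_k,u)>0$. By Assumption 3, $z=\pi_b(1\mid h_k,u)$ is the image of $e_k(h_k)$ under a map $v\mapsto tv/(tv+1-v)$ with $t\in[1/G,G]$. This map is $G$-Lipschitz. The image $z'$ of $\hat e_k(h_k)$ therefore satisfies

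$$z'\in I_G(\hat e_k(h_k)),\qquad|z-z'|\le\frac{2K}{4K^2}=\zeta.$$

Let $w=w_{G,\alpha}(\hat e_k(h_k))$. The function $(x,y)\mapsto x^\alpha y^{1-\alpha}$ is convex and positively homogeneous, and hence subadditive. Using this, Lemma 1 and $M\ge1$,

$$\begin{aligned}\sum_az(a)^\alpha\mu(a\mid h_k)^{1-\alpha}&\le(1+2\zeta)^{\alpha-1}\sum_a(z'(a)+\zeta)^\alpha(w(a)+\zeta)^{1-\alpha}\\&\le(1+2\zeta)^{\alpha-1}(M+2\zeta)\le(1+1/K)^\alpha M.\end{aligned}$$

*Step 3. All stages.* Let $\Lambda=\prod_k\pi_b(A_k\mid H_k,U)/\mu(A_k\mid H_k)$. This is the density of $P_b$ with respect to $P_\mu$ on $(U,X_K)$. If its first $k-1$ factors are nonzero, then $P_b(H_k,U)>0$, so Step 2 applies whenever $H_k$ is good. Conditioning successively on $(U,H_K),\dots,(U,H_1)$ gives

$$\mathbb E_\mu[\Lambda^\alpha\mathbf 1_{\mathcal G}]\le(1+1/K)^{\alpha K}M^K\le3^\alpha M^K.$$

By (4), Hölder's inequality and $0\le\varphi\le1$,

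$$\frac1{2\gamma}\le\mathbb E_\mu[\Lambda\mathbf 1_{\mathcal G}\varphi]\le3M^{K/\alpha}(\mathbb E_\mu\varphi)^{1-1/\alpha}.\tag{13}$$

*Step 4. The Hamming ball.* Put $d=j/K$. By (3), $2d=(2p)^\alpha/M$ and $2(1-d)=(2-2p)^\alpha/M$. Take logarithms and average with weights $d$ and $1-d$ to obtain

$$\log M=(\alpha-1)\,\mathrm{kl}(d,1/2)-\alpha\,\mathrm{kl}(d,p).$$

By Lemma 5 and (12), $\exp(-K\,\mathrm{kl}(d,p))\le1/(6\gamma)$. Substituting both facts in (13) gives

$$1\le\Big(\exp\big(K\,\mathrm{kl}(d,1/2)\big)\,\mathbb E_\mu\varphi\Big)^{1-1/\alpha}.$$

Using Lemma 5 again,

$$\mathbb E_\mu\varphi\ge\exp\big(-K\,\mathrm{kl}(d,1/2)\big)\ge\frac{\mathrm{Vol}(j)}{2^K}\ge\frac{\mathrm{Vol}(r)}{(K+1)2^K}.$$

Since $\sup_\pi\mathbb E_\pi\varphi\le1$, this proves (11). ∎

### B.2 Proof for the Minimax Bounds

*Proof of Theorem 2.* Parts (a) and (b) follow from Proposition 2 and Appendix A.2.

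For (c), use the construction of Appendix A.3 with $\rho=(\Gamma-1)/(\Gamma+1)$, $\eta=16K/\gamma$ and no context. Let $U'$ be uniform on $\{0,1\}^n$. On route 1, for each $i\le J$, the clinician independently chooses $B_i=U_i'$ with probability $1-p_\Gamma$. The gate opens if $B_{1:J}$ and $U'_{1:J}$ differ in at most $r=r(1/\eta)$ positions.

Every observed propensity is $1/2$. Every propensity given $U$ belongs to $\{p_\Gamma,1/2,1-p_\Gamma\}\subseteq I_\Gamma(1/2)$, so Assumption 3 holds. Condition (7) holds because

$$\Pr(\mathrm{Bin}(J,p_\Gamma)\le r)\ge\Pr(\mathrm{Bin}(K,p_\Gamma)\le r)\ge\eta.$$

Online, $B_{1:J}$ is independent of $U'$. The left side of (8) is therefore

$$2^{-n}\sum_{i\le r}\binom Ji\le2^{-n}\,\mathrm{Vol}(r)=2/\Xi^-.$$

Thus Lemma 2 applies directly, with $\beta=32/\Xi^-$. Steps 3 and 4 in the proof of Theorem 1(c) give both lower bounds. ∎

*Proof of Corollary 1.* Write $p=p_\Gamma$ and $\kappa=\kappa(\Gamma)$. We first show that, for $\gamma\ge K+1$,

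$$\frac{\exp(K\kappa)}{K+1}\le\Xi_\Gamma(\gamma)\le2\gamma\exp\Big(K\kappa+\sqrt{\tfrac K2\log(2\gamma)}\,\log\Gamma\Big).\tag{14}$$

The binomial mode has probability at least $1/\gamma$, so $r(\gamma)\le\lfloor Kp\rfloor+1$. Lemma 5 then gives the left inequality.

For the right inequality, put $t=\sqrt{K\log(2\gamma)/2}$. By Hoeffding's inequality, $\mathrm{Bin}(K,p)$ lies in $[Kp-t,r(\gamma)]$ with probability at least $1/(2\gamma)$. Its likelihood ratio against $\mathrm{Bin}(K,1/2)$ at $i$ is $\exp(K\kappa+(Kp-i)\log\Gamma)$. Hence

$$\frac1{2\gamma}\le\exp(K\kappa+t\log\Gamma)\,\frac{\mathrm{Vol}(r(\gamma))}{2^K},$$

which proves (14).

For $\varepsilon\le\rho/16$, Theorem 2 with $\delta=1/2$ gives

$$c\,\Xi^-/\varepsilon^2\le T^*(\varepsilon)\le CK^2\Xi^+L/\varepsilon^2.$$

Together with (14), this proves (a).

For (b), Lemma 5 gives $\kappa\le\frac18\log^2\Gamma$. So $K\log^2\Gamma=O(\log K)$ makes the upper bound polynomial. Conversely, a polynomial $T^*$ forces $K\kappa=O(\log K)$. Pinsker's inequality gives $\kappa\ge\rho^2/2$, and $\rho=\tanh(\frac12\log\Gamma)$. Therefore $K\log^2\Gamma=O(\log K)$. ∎

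## C PROOF FOR SECTION 5

*Proof of Theorem 3.* Let $P_e$ be the law under the regime that uses the exact observed propensities, extended arbitrarily where they are undefined. On the joint space including $U$, Assumption 3 and Lemma 5 give

$$\mathrm{KL}(P_b\|P_e)=\sum_k\mathbb E_b\,\mathrm{kl}\big(\pi_b(1\mid H_k,U),e_k(H_k)\big)\le\tfrac K8\log^2\Gamma.$$

Let $\tau_k(x_k)$ be the total variation distance between the observational and interventional laws of the next observation given $x_k$. Marginalizing $U$, then applying the chain rule and Pinsker's inequality, gives

$$\sum_k\mathbb E_b\tau_k^2\le\tfrac K{16}\log^2\Gamma.$$

For every $f\in\mathcal F_{k+1}$, the offline regression function is pointwise within $\tau_k$ of $\mathcal T_kf\in\mathcal F_k$. Define $g_k$ as in Appendix A.2. Lemma 3, a union bound and the triangle inequality give $\mathbb E_bg_k^2\le8\,\mathbb E_b\tau_k^2+CL/N$ for all $k$, with probability at least $1-\delta$. By (5) and coverage,

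$$V^*-V^{\hat\pi}\le2\sum_k\|g_k\|_\infty\le2\Big(\gamma K\sum_k\mathbb E_bg_k^2\Big)^{1/2}\le CK\sqrt{\gamma(\log^2\Gamma+L/N)}.\qquad∎$$

*Proof of Proposition 3.* Use the construction of Appendix A.3 with $\Delta=\rho/8$. Let $E_\theta$ be the events from Step 3 in the proof of Theorem 1(c). For $T=0$, Lemma 2(b) with the gate of Appendix B.2 proves the first claim.

For the second claim, let $U'$ be constant. For each $J$, fix a password $z^J\in\{0,1\}^J$. The clinician plays $B_{1:J}=z^J$, and the gate opens exactly on that sequence.

Only the last treatment is confounded, so Assumption 3 holds. Condition (7) holds with $\eta=1$. At each stage, the observed propensity is determined by at most $n$ password bits, so it belongs to a known class of size at most $2^n$. Thus Assumption 1 holds.

Draw the passwords independently and uniformly, and suppose that $N=0$ and $T\le2^{n/2}/20$. Compare with the experiment in which gates with $J>n/2$ never open. In that experiment, the learner's actions are independent of the long passwords. It therefore tries a correct long password with probability at most $T2^{-n/2}\le1/20$, and otherwise the two experiments agree.

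For any fixed short passwords, the modified gate satisfies (8) with $\beta=2^{-n/2}$. With $T_1=T$, the left side of (9) is at most $1/640$. By Lemma 2(b), some original model has $\Pr(E_\theta)\le1/4+1/20<1/2$. Outside $E_\theta$, the error exceeds $\rho/16$. ∎

## D AUXILIARY RESULTS

**Lemma 3** (Least squares). *Let $(X,Z)$ have $Z\in[0,1]$ and $f^\circ(X)=\mathbb E[Z\mid X]$. Let $\hat f$ minimize squared error on $n$ independent samples over a finite class $\mathcal F$ of $[0,1]$-valued functions. With probability at least $1-\delta$,*

$$\mathbb E(\hat f-f^\circ)^2\le3\min_{f\in\mathcal F}\mathbb E(f-f^\circ)^2+\frac{C\log(2|\mathcal F|/\delta)}n.$$

*Proof.* The excess loss $\ell_f=(f-Z)^2-(f^\circ-Z)^2$ satisfies $|\ell_f|\le1$, $\mathbb E\ell_f=\mathbb E(f-f^\circ)^2$ and $\mathbb E\ell_f^2\le4\,\mathbb E\ell_f$. By Bernstein's inequality and a union bound, every empirical mean is within $\frac12\mathbb E\ell_f+C\log(2|\mathcal F|/\delta)/n$ of $\mathbb E\ell_f$. Apply this to $\hat f$ and to the best member of $\mathcal F$. ∎

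**Lemma 4** (Prékopa, 1973). *If $F\ge0$ is log-concave on $\mathbb R^a\times\mathbb R^b$, then $x\mapsto\int F(x,y)\,dy$ is log-concave.*

**Lemma 5** (Binomial estimates). *For integers $0\le j\le K$ and $0<p<1$:*

1. $\Pr(\mathrm{Bin}(K,p)=j)\ge\exp(-K\,\mathrm{kl}(j/K,p))/(K+1)$.
2. *If $j\le K/2$, then $\mathrm{Vol}(j)\le2^K\exp(-K\,\mathrm{kl}(j/K,1/2))$.*
3. $\mathrm{Vol}(j+1)\le(K+1)\,\mathrm{Vol}(j)$.
4. *If $z\in I_\Gamma(v)$, then $\mathrm{kl}(z,v)\le\frac18\log^2\Gamma$.*

*Proof.* The first two are the method-of-types and Chernoff bounds (see Cover & Thomas, 2006, Chapter 11). The third follows from $\binom K{j+1}\le K\binom Kj$. The fourth is trivial if $v\in\{0,1\}$. Otherwise, in log-odds coordinates $\mathrm{kl}$ is a Bregman divergence of $\psi(x)=\log(1+\exp x)$, and $\psi''\le1/4$. ∎
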